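# Must a Relaxed Verifier Follow the Draft? KL Certificates for Drafter-Invariant Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy speculative decoding produces the same text for every drafter, but its KL acceptance certificates vanish at ties. Relaxed acceptance removes the need for a target margin, but lets the drafter change the text. We ask whether one verifier can have both advantages. Without randomness, we find the exact answer: with additive tolerance $t$ and $m$ branches, the best certificate is zero for $m\le 1/t$ and is the binary divergence $\mathrm{kl}(t\Vert 1/m)$ otherwise. With a shared seed and one branch it is still zero. With a seed and two branches, any margin-free single-token certificate $\epsilon$, for any acceptance criterion, yields a drafter-invariant scheme with rejection probability at most $70\,\mathrm{KL}/\epsilon$ on every vocabulary. For additive relaxation we determine the best seeded certificate up to a constant factor for every $m\ge2$, and with its sharp constant as $m\to\infty$. It is asymptotically equal to the best certificate of verifiers that may follow the draft.

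## 1 Introduction

A speculative decoder lets a small model propose tokens that a large model checks in parallel (Leviathan et al., 2023; Chen et al., 2023). Under strict greedy verification the drafter affects only the speed. It can be retrained or replaced without changing the output.

Sharma (2026) computed how small the KL divergence between target and drafter must be to guarantee acceptance, and studied two ways of enlarging this certificate. Drafting $m$ candidates preserves the output, but the certificate vanishes when $m+1$ tokens tie for the maximum. Accepting every token within $t$ of the maximum gives a certificate of at least $t^2/2$ for every target. However, the drafter now decides which acceptable token is emitted. Outputs change with the drafter, and so do the prefixes on which its KL divergence must be small.

This raises a question. Does the margin-free certificate come from tolerating a near-greedy token, or from letting the drafter choose it? To separate the two, we require the verifier to choose an acceptable token without seeing the draft. We show that the drafter's choice can be replaced by a shared seed and one extra branch, and that in general both are needed.

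We prove the following.

- Without a seed, the optimal additive certificate is exactly $\mathrm{kl}(t\Vert1/m)$ for $m>1/t$ and zero otherwise. With a seed but only one branch, it is zero (Section 4).
- With a seed and two branches, every margin-free certificate is recovered up to an absolute constant, as a bound on the rejection probability. The same holds for the confidence-dependent certificate of multiplicative acceptance (Section 5).
- For additive relaxation, the optimal seeded certificate has order $t\log(1+mt)$ for all $m\ge2$. As $m\to\infty$, its ratio to the optimum without invariance tends to one, uniformly in $t$ (Section 6).

## 2 Related Works

**Acceptance certificates.** Sharma (2026) is the closest work. It treats relaxed acceptance with one candidate and strict acceptance with several, in each case for a fixed drafting and verification rule. We combine relaxation with branching and optimize over the rules.

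**Drafter invariance.** Daliri et al. (2025) introduced drafter invariance for exact sampling, using shared Gumbel noise. Multi-draft versions are due to Rowan et al. (2025), Kobus and Gündüz (2025), and Yi et al. (2026), who give an exact acceptance formula. In these works the output law is prescribed. Here only its support is constrained, and the law must be designed. Section 5 uses their exponential race, together with the geometric rank bound from the Poisson matching lemma of Li and Anantharam (2021).

**Stable selection.** Topological lower bounds on list sizes are a standard tool in replicable learning (Dixon et al., 2023; Chase et al., 2023), and Section 4 follows this idea. Stabilizing an argmax by uniform noise, as in Section 6, is the perturbed-leader method (Kalai and Vempala, 2005).

Epasto et al. (2020) construct a soft-max that is supported on near-maximal coordinates and is Lipschitz between $\ell_p$ norms. They also show that no such map is Lipschitz into a Rényi divergence of order at least one. We need a dimension-free bound in Hellinger distance, which is stronger than an $\ell_1$ bound, and we need a smaller support. Our map averages thresholding rules of sparsemax type (Martins and Astudillo, 2016). Its support resembles the inflated argmax of Soloff et al. (2024).

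## 3 Preliminaries

### 3.1 Acceptance Criteria

Fix a context. Let $p$ and $q$ be the target and draft distributions on a finite vocabulary $V$, and let $x_0$ be a mode of $p$. We allow ties and zero coordinates. Logarithms are natural.

A *criterion* assigns to each $p$ a nonempty set $\mathcal A(p)\subseteq V$ of acceptable tokens. The main examples have the form $\{v:p(v)>\theta\}$:

- **Additive:** $\theta=p(x_0)-t$, with $t\in(0,1]$.
- **Multiplicative:** $\theta=\alpha\,p(x_0)$, with $\alpha\in(0,1)$.
- **Entropy-based** (Cai et al., 2024): $\theta=\min(\epsilon_0,\delta_0e^{-H(p)})$, with $\epsilon_0>0$ and $\delta_0\in(0,1)$.

The single-token certificate of Sharma (2026) is
$$R_p:=\min_{v\notin\mathcal A(p)}M_p(v),\qquad M_p(v):=\inf\{\mathrm{KL}(p\Vert q): v\text{ is a mode of }q\},$$
where an empty minimum is $\infty$. Put
$$G(a,b):=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},\qquad g(t):=G\Big(\frac{1+t}2,\frac{1-t}2\Big).$$
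Theorems 4.11 and 4.13 of that paper give $R_p\ge g(t)$ for the additive criterion and $R_p\ge p(x_0)G(1,\alpha)$ for the multiplicative one. Their two-token argument is unaffected by ties or zeros.

We write $\mathrm{kl}(a\Vert b)$ for the divergence between Bernoulli laws and $h(p,q):=\Vert\sqrt p-\sqrt q\Vert_2$ for the Hellinger distance. Recall that $h(p,q)^2\le\mathrm{KL}(p\Vert q)$.

### 3.2 Drafter-Invariant Schemes

Let $U$ be a random seed whose law does not depend on $p$ or $q$. A drafter with $m$ branches proposes a list $L(q,U)$ of at most $m$ tokens.

- In a *free* scheme, rejection occurs when $L(q,U)\cap\mathcal A(p)=\emptyset$.
- In an *invariant* scheme, the verifier emits a token $f(p,U)\in\mathcal A(p)$ whatever the draft is. Rejection occurs when $f(p,U)\notin L(q,U)$.

A scheme has *certificate* $\kappa$ if
$$\kappa\cdot\Pr[\text{rejection}]\le\mathrm{KL}(p\Vert q)\qquad\text{for all }p,q.$$
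For a seedless scheme, this says precisely that $\mathrm{KL}(p\Vert q)<\kappa$ guarantees acceptance. For a seeded scheme, it bounds a probability.

For the additive criterion, let $C_{\rm det}(m,t)$, $C_{\rm seed}(m,t)$ and $C_{\rm free}(m,t)$ be the suprema of the certificates attainable on every finite vocabulary by seedless invariant, seeded invariant and seeded free schemes. The definitions give
$$C_{\rm det}\le C_{\rm seed}\le C_{\rm free},$$
and the bound $R_p\ge g(t)$ gives $C_{\rm free}(1,t)\ge g(t)$.

## 4 Seedless and Single-Branch Acceptance

### 4.1 Exact Certificate Without a Seed

We use the KKM lemma (Knaster et al., 1929). Let $F_v$, $v\in W$, be closed subsets of the simplex $\Delta(W)$. If every $q$ lies in $F_v$ for some $v\in\operatorname{supp}q$, then the sets $F_v$ have a common point.

**Lemma 4.1 (Topological obstruction).** *Let $|V|>m$ and $\epsilon\ge0$. Suppose that for every $q$ supported on at most $m$ tokens there is a $p$ with $\mathrm{KL}(p\Vert q)\le\epsilon$ and $\mathcal A(p)\subseteq\operatorname{supp}q$. Then no seedless invariant scheme with $m$ branches has a certificate larger than $\epsilon$.*

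*Proof.* Suppose $(f,L)$ has certificate $\kappa>\epsilon$. Choose $W\subseteq V$ with $|W|=m+1$ and a map $\iota:V\to W$ that fixes $W$ pointwise. For $v\in W$, set
$$O_v:=\{q\in\Delta(W): q(v)>0,\text{ and }\iota(f(p))=v\text{ for some }p\text{ with }\mathrm{KL}(p\Vert q)<\kappa\}.$$
These sets are relatively open, because $\mathrm{KL}(p\Vert\cdot)$ is continuous as a map into $[0,\infty]$. They cover the boundary of $\Delta(W)$ by hypothesis, and they cover the interior by taking $p=q$.

By compactness there is a closed cover with $F_v\subseteq O_v$. Since $q(v)>0$ on $F_v$, the KKM lemma gives a point $q$ in every $O_v$. Thus $f$ takes at least $m+1$ values on $\{p:\mathrm{KL}(p\Vert q)<\kappa\}$. All of them must lie in $L(q)$, a contradiction. ∎

**Theorem 4.2 (Exact seedless certificate).** *On every vocabulary with $|V|>m$, the best seedless invariant certificate for the additive criterion is*
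$$C_{\rm det}(m,t)=\begin{cases}0,&t\le1/m,\\ \mathrm{kl}(t\Vert 1/m),&t>1/m.\end{cases}$$
*For every criterion that accepts only tokens of positive probability, it is zero.*

*Proof.* The last claim is Lemma 4.1 with $p=q$.

For the additive upper bound, let $q$ be supported on at most $m$ tokens and let $y$ be a mode, so that $q(y)\ge1/m$. If $q(y)\ge t$, take $p=q$. This always happens when $t\le1/m$. Otherwise set $p(y)=t$ and rescale the other coordinates of $q$, which gives
$$\mathrm{KL}(p\Vert q)=\mathrm{kl}(t\Vert q(y))\le\mathrm{kl}(t\Vert1/m).$$
In both cases $p(x_0)\ge t$, so $\mathcal A(p)\subseteq\operatorname{supp}p\subseteq\operatorname{supp}q$. Lemma 4.1 applies.

For the lower bound, let $t>1/m$ and fix a default token $\bot$. The verifier emits $x_0$ if $p(x_0)\ge t$. Otherwise every token is acceptable, and it emits $\bot$. The drafter lists $\bot$ and its $m-1$ most probable tokens. A rejection forces $p(x_0)\ge t$ and $q(x_0)\le1/m$. Data processing then gives $\mathrm{KL}(p\Vert q)\ge\mathrm{kl}(t\Vert1/m)$. ∎

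At $t=0.1$, no deterministic choice among the acceptable tokens has a positive certificate with fewer than eleven branches.

### 4.2 A Single Branch

**Proposition 4.3 (One branch does not suffice).** *Suppose that $\mathcal A(p')\cap\mathcal A(p'')=\emptyset$, and let $\vartheta$ be the angle between $\sqrt{p'}$ and $\sqrt{p''}$. For every seeded invariant scheme with one branch and every $n\ge1$, there are $p,q$ with*
$$\mathrm{KL}(p\Vert q)\le(\vartheta/n)^2,\qquad\Pr[\text{rejection}]\ge 1/(2n).$$
*In particular, $C_{\rm seed}(1,t)=0$.*

*Proof.* Let $\sqrt{p_0},\dots,\sqrt{p_n}$ divide the spherical arc from $\sqrt{p'}$ to $\sqrt{p''}$ equally, and put $q_i=(p_{i-1}+p_i)/2$. By Lemma A.1,
$$\mathrm{KL}(p_{i-1}\Vert q_i)+\mathrm{KL}(p_i\Vert q_i)=\sum_vG(p_{i-1}(v),p_i(v))\le h(p_{i-1},p_i)^2\le(\vartheta/n)^2.$$
For every seed, $f(p_0,U)\ne f(p_n,U)$, so $f(p_{i-1},U)\neq f(p_i,U)$ for some $i$. One of these two tokens is missing from $L(q_i,U)$. Hence the rejection probabilities of the $2n$ pairs sum to at least one.

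For the additive criterion, take $p'=(\frac{1+t}2,\frac{1-t}2)$ and $p''=(\frac{1-t}2,\frac{1+t}2)$, and let $n\to\infty$. ∎

## 5 Two-Branch Acceptance for General Criteria

### 5.1 Setup

We replace $p$ by a distribution that is supported on $\mathcal A(p)$ and varies slowly with $p$. For $x\in\mathbb R^V$ and $\sigma>0$, define
$$S_x(c):=\sum_u(x_u-c)_+^2,\qquad w_\sigma(s):=\frac3{\sigma^2}\Big(1-\frac s{\sigma^2}\Big)_+^2\quad(s\ge0).$$
Draw $s$ from the density $w_\sigma$, find the level $c$ with $S_x(c)=s$, and draw $v$ with probability proportional to $(x_v-c)_+$. Since $-S_x'(c)=2\sum_u(x_u-c)_+$, the resulting law is
$$\pi^\sigma_v(x)=\int_{\mathbb R}2(x_v-c)_+\,w_\sigma(S_x(c))\,dc.\tag{1}$$
Note that $\pi_v^\sigma(x)>0$ only if $S_x(x_v)<\sigma^2$.

### 5.2 General Certificate

**Lemma 5.1 (Support).** *For every $p$ and $v$, $M_p(v)\le\sum_u\big(\sqrt{p(u)}-\sqrt{p(v)}\big)_+^2$. Consequently, if $\sigma^2\le R_p$, then $\pi^\sigma(\sqrt p)$ is supported on $\mathcal A(p)$.*

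*Proof.* We may assume $p(v)<p(x_0)$. Put $\ell=(p(x_0)+p(v))/2$, and let $\tilde q(v)=\ell$ and $\tilde q(u)=\min(p(u),\ell)$ for $u\ne v$. Then $v$ is a mode of $q=\tilde q/Z$, where $Z=\sum_u\tilde q(u)$.

Write $d(a,b)=a\log(a/b)-a+b\ge0$. Since $\log Z\le Z-1$,
$$\mathrm{KL}(p\Vert q)\le\sum_ud(p(u),\tilde q(u)).$$
The terms of $x_0$ and $v$ sum to $G(p(x_0),p(v))$. Any other nonzero term has $p(u)>\ell\ge(p(u)+p(v))/2$. As $d(a,\cdot)$ decreases on $(0,a]$, that term is at most
$$d\Big(p(u),\frac{p(u)+p(v)}2\Big)\le G(p(u),p(v)).$$
Lemma A.1 gives the first claim. A token in the support of $\pi^\sigma(\sqrt p)$ therefore has $M_p(v)<\sigma^2\le R_p$, so it is acceptable. ∎

**Lemma 5.2 (Dimension-free stability).** *For all $x,y\in\mathbb R^V$ and $\sigma,\tau>0$,*
$$h(\pi^\sigma(x),\pi^\sigma(y))\le\frac{\sqrt3+\sqrt6}{\sigma}\Vert x-y\Vert_2,\qquad h(\pi^\sigma(y),\pi^\tau(y))\le\frac{\sqrt3}{\sigma}|\sigma-\tau|.$$

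*Proof.* Move from $x$ to $y$ with velocity $\xi=y-x$. Denote the current point by $z$, write $w=w_\sigma$ and $S=S_z(c)$, and use dots for time derivatives. The integrand in (1) is Lipschitz in time and has bounded support in $c$, so we may differentiate under the integral. This gives $\dot\pi_v=A_v+B_v$, where
$$A_v=2\xi_vI_v,\qquad I_v=\int_{-\infty}^{z_v}w(S)\,dc,\qquad B_v=\int2(z_v-c)_+\,w'(S)\,\dot S\,dc.$$
Both $A_v$ and $B_v$ vanish when $\pi_v=0$, and the sums below omit those tokens.

For the first term, let $J(c)=\int_c^{z_v}w(S_z(c'))\,dc'$ for $c\le z_v$. Since $w\le3/\sigma^2$, we have $z_v-c\ge\sigma^2J(c)/3$. Thus
$$\pi_v\ge\frac{\sigma^2}3\int_{-\infty}^{z_v}2J(c)\,(-J'(c))\,dc=\frac{\sigma^2}3I_v^2,\qquad\text{and so}\qquad\sum_v\frac{A_v^2}{4\pi_v}\le\frac{3\Vert\xi\Vert_2^2}{\sigma^2}.$$

For the second term, $w'^2/w=12/\sigma^6$ on $[0,\sigma^2)$, and $\dot S^2\le4S\Vert\xi\Vert_2^2$ by Cauchy–Schwarz. Applying Cauchy–Schwarz to the integral gives
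$$\frac{B_v^2}{4\pi_v}\le\frac{12\Vert\xi\Vert_2^2}{\sigma^6}\int_{\{S<\sigma^2\}}2(z_v-c)_+\,S\,dc.$$
Summing over $v$ and substituting $s=S_z(c)$,
$$\sum_v\frac{B_v^2}{4\pi_v}\le\frac{12\Vert\xi\Vert_2^2}{\sigma^6}\int_0^{\sigma^2}s\,ds=\frac{6\Vert\xi\Vert_2^2}{\sigma^2}.$$

Hence, for every $\eta>0$, the vector $(\sqrt{\pi_v+\eta})_v$ has speed at most $(\sqrt3+\sqrt6)\Vert\xi\Vert_2/\sigma$. Integrating and letting $\eta\to0$ proves the first bound.

The laws $\pi^\sigma(y)$ and $\pi^\tau(y)$ are the images of $w_\sigma$ and $w_\tau$ under the same Markov kernel. With $r=\min(\sigma,\tau)/\max(\sigma,\tau)$, data processing bounds their squared Hellinger distance by
$$2-2\int\sqrt{w_\sigma w_\tau}=2-3r+r^3=(1-r)^2(2+r)\le3(1-r)^2.$$
Finally, $1-r\le|\sigma-\tau|/\sigma$. ∎

**Lemma 5.3 (Two-branch race).** *Let $E_v$ be independent standard exponentials, and let $\pi,\rho$ be distributions on $V$. Let $X$ minimize $E_v/\pi_v$, and let $L$ hold the two tokens with the smallest $E_v/\rho_v$. Then $\Pr[X\notin L]\le4h(\pi,\rho)^2$.*

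*Proof.* We have $X\sim\pi$. Condition on $X=x$, and first suppose $\rho_x>0$. The variables $T=E_x/\pi_x$ and $E_v-\pi_vT$, $v\ne x$, are then independent standard exponentials. Token $v$ precedes $x$ in the drafter's order exactly when
$$E_v-\pi_vT<a_vT,\qquad a_v:=(\pi_x\rho_v/\rho_x-\pi_v)_+.$$
Given $T$, the number of such tokens is stochastically dominated by a Poisson variable of mean $aT$, where $a=\sum_va_v$. Averaging over $T$ gives a geometric law, as in Li and Anantharam (2021). Hence
$$\Pr[X\notin L\mid X=x]\le u_x^2,\qquad u_x:=\frac{a}{1+a}=\frac{\sum_v(\pi_x\rho_v-\pi_v\rho_x)_+}{\sum_v\max(\pi_x\rho_v,\pi_v\rho_x)}.$$
If $\rho_x=0$, we define $u_x$ by the last fraction. It equals one, so the bound still holds.

The denominator is at least $\pi_x$. Jensen's inequality and $1-y\le2(1-\sqrt y)$ give
$$\pi_xu_x^2\le\sum_{v:\rho_v>0}\pi_x\rho_v\Big(1-\frac{\pi_v\rho_x}{\pi_x\rho_v}\Big)_+^2\le4\sum_v\big(\sqrt{\pi_x\rho_v}-\sqrt{\pi_v\rho_x}\big)_+^2.$$
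Put $\beta=\sum_v\sqrt{\pi_v\rho_v}$. By antisymmetry, the sum of the right side over all $x$ is $4(1-\beta^2)\le8(1-\beta)=4h(\pi,\rho)^2$. ∎

**Theorem 5.4 (Two branches suffice).** *Fix any vocabulary and any criterion. Let $\sigma:\Delta(V)\to[0,\infty)$ satisfy $\sigma(p)^2\le R_p$ and $|\sigma(p)-\sigma(q)|\le h(p,q)$ for all $p,q$. There is a seeded invariant scheme with two branches such that, whenever $\sigma(p)>0$,*
$$\Pr[\text{rejection}]\le\frac{140\,\mathrm{KL}(p\Vert q)}{\sigma(p)^2}.$$
*If $\sigma$ is constant, $140$ can be replaced by $70$.*

*Proof.* Let $\Pi(p)=\pi^{\sigma(p)}(\sqrt p)$ if $\sigma(p)>0$. Otherwise let $\Pi(p)$ be a point mass on an acceptable token. Run the race of Lemma 5.3 with $\pi=\Pi(p)$ and $\rho=\Pi(q)$. The emitted token does not depend on $q$, and it is acceptable by Lemma 5.1.

If $\sigma(q)=0$, then $\mathrm{KL}(p\Vert q)\ge h(p,q)^2\ge\sigma(p)^2$ and the bound is trivial. Otherwise Lemma 5.2 gives
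$$h(\Pi(p),\Pi(q))\le\frac{(2\sqrt3+\sqrt6)\,h(p,q)}{\sigma(p)},$$
with the factor $\sqrt3+\sqrt6$ when $\sigma$ is constant. Apply Lemma 5.3, and note that $4(2\sqrt3+\sqrt6)^2<140$ and $4(\sqrt3+\sqrt6)^2<70$. ∎

### 5.3 Relaxed and Entropy-Based Acceptance

**Corollary 5.5 (Standard criteria).** *The additive, multiplicative and entropy-based criteria admit two-branch invariant schemes with rejection probability at most, respectively,*
$$\frac{70\,\mathrm{KL}(p\Vert q)}{g(t)},\qquad\frac{140\,\mathrm{KL}(p\Vert q)}{p(x_0)\,G(1,\alpha)},\qquad\frac{140\,\mathrm{KL}(p\Vert q)}{p(x_0)\,G(1,\delta_0)}.$$

*Proof.* For the first bound take $\sigma=\sqrt{g(t)}$. For the second take $\sigma(p)=\sqrt{G(1,\alpha)}\,\Vert\sqrt p\Vert_\infty$, which is 1-Lipschitz in $h$ because $G(1,\alpha)\le1$. Since $e^{-H(p)}\le p(x_0)$, the entropy-based criterion accepts every token that the multiplicative criterion with $\alpha=\delta_0$ accepts. This gives the third bound. ∎

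None of these bounds involves a margin or the vocabulary size. Together with Proposition 4.3, they show that the second branch changes the worst-case dependence on the divergence from a square root to a linear one.

## 6 Tree-Based Additive Acceptance

### 6.1 Setup and Notation

For the additive criterion, a simpler verifier gives much better constants. Assume $|V|>m\ge2$, since for $|V|\le m$ the drafter can list every token. Let $U_v$ be independent and uniform on $(0,t)$, and put
$$F(z):=\arg\max_v\,(z(v)+U_v).$$
The verifier emits $F(p)$, which is always acceptable. It does not depend on $m$.

The drafter ranks tokens by the relative error in $q$ that would let them win. For $W\subseteq V$ and $\lambda\ge0$, define
$$N_\lambda(W):=\Big\{v\in W: e^\lambda q(v)+U_v\ge\max_{u\in W}\big(e^{-\lambda}q(u)+U_u\big)\Big\}.$$
These sets grow with $\lambda$. Let $L_m$ hold the first $m$ tokens to enter $N_\lambda(V)$, with ties, including infinite entry times, broken in a fixed order. Thus $N_\lambda(V)\subseteq L_m$ whenever $|N_\lambda(V)|\le m$.

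Finally, put $a:=\operatorname{arsinh}((m-1)t/2)$. For $x>0$, let $\psi(x)$ be the positive solution of
$$\frac{e^\psi-1}{\psi}=1+x.$$
By Lemma A.2,
$$a\ge\log(1+mt/4)\ge\tfrac14\log(1+mt)\ge\tfrac18\psi(mt).\tag{2}$$

### 6.2 Lower Bounds

We bound the rejection probability on an arbitrary event, so that $L_m$ can later serve as a fallback list.

**Lemma 6.1 (Switching bound).** *Let $\mathcal B\subseteq(0,t)^V$ be a finite union of boxes. Let $\mathcal B^+$ be an event containing every seed that differs from a seed of $\mathcal B$ in at most two coordinates. Then*
$$\Pr[\mathcal B,\ F(p)\notin L_m]\le\Pr[\mathcal B^+]\,\frac{\mathrm{KL}(p\Vert q)}{ta}.$$

*Proof.* For $J\subseteq V$ with $|J|\le2$, let $\mathcal B_J$ be the set of seeds that agree outside $J$ with a seed of $\mathcal B$. This event does not depend on the coordinates in $J$, it grows with $J$, and $\mathcal B\subseteq\mathcal B_J\subseteq\mathcal B^+$.

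We first bound
$$P_v(\lambda):=\Pr\big[\mathcal B_{\{v\}},\ |N_\lambda(V\setminus\{v\})|\ge m\big].$$
Every member $u$ of $N_\lambda(V\setminus\{v\})$, with at most one exception, satisfies
$$e^{-\lambda}q(u)+U_u\le\max_{u'\notin\{u,v\}}\big(e^{-\lambda}q(u')+U_{u'}\big)\le e^\lambda q(u)+U_u.$$
Given all coordinates other than $U_u$, this has probability at most $2q(u)\sinh(\lambda)/t$. Intersecting with $\mathcal B_{\{u,v\}}$ and summing over $u$ gives $(m-1)P_v(\lambda)\le2\Pr[\mathcal B^+]\sinh(\lambda)/t$. By convexity of $\sinh$,
$$P_v(\lambda)\le\Pr[\mathcal B^+]\min\Big(1,\frac{\sinh\lambda}{\sinh a}\Big)\le\Pr[\mathcal B^+]\,\frac\lambda a.\tag{3}$$

Now assume that $\mathrm{KL}(p\Vert q)$ is finite, and fix $\eta>0$. Start from $z=q$. In stage $i=1,2,\dots$, visit the tokens one at a time, and move $z(v)$ to the point of $[e^{-i\eta}q(v),e^{i\eta}q(v)]$ nearest to $p(v)$. This sequence is deterministic and converges to $p$. Throughout stage $i$ we have $F(z)\in N_{i\eta}(V)$.

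Almost surely, all the maximizers involved are unique. Then $N_0(V)=\{F(q)\}\subseteq L_m$, and eventually $F(z)=F(p)$. If $F(p)\notin L_m$, some move therefore changes $F(z)$ to $F(p)$. Suppose it moves token $v$ in stage $i$. Then $N_{i\eta}(V)\not\subseteq L_m$, so $|N_{i\eta}(V)|\ge m+1$. Deleting $v$ can only lower the maximum in the definition of $N_{i\eta}$, and hence
$$|N_{i\eta}(V\setminus\{v\})|\ge m.$$

This last event does not involve $U_v$. Given the other coordinates, moving $z(v)$ from $s$ to $s'$ changes $F(z)$ only if $U_v$ lies in an interval of length $|s-s'|$. A union bound and (3) give
$$\Pr[\mathcal B,\ F(p)\notin L_m]\le\frac{\Pr[\mathcal B^+]}{ta}\sum_{\text{moves}}i\eta\,|s-s'|.$$
Every value $y$ crossed by $z(v)$ in stage $i$ satisfies $|\log(y/q(v))|\ge(i-1)\eta$. The sum is therefore at most
$$\sum_{v:q(v)>0}\Big(\int_{q(v)}^{p(v)}\log\frac y{q(v)}\,dy+\eta\,|p(v)-q(v)|\Big)\le\mathrm{KL}(p\Vert q)+2\eta.$$
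Let $\eta\to0$. ∎

**Lemma 6.2 (Many branches).** *As $m\to\infty$, uniformly in $t\in(0,1]$,*
$$C_{\rm seed}(m,t)\ge\Big(1-O\big(\sqrt{(\log m)/m}\big)\Big)\,t\,\psi(mt).$$

*Proof.* Let $m$ exceed a sufficiently large absolute constant. Put
$$j=\lceil\sqrt{m\log m}\rceil,\qquad\mu=m-4j,\qquad K=t\psi(mt).$$
By continuity there is a level $b$, depending on $q$ but not on the seed, with $\sum_v\Pr[q(v)+U_v>b]=2j$. Define
$$Y=\{v:q(v)+U_v>b\},\qquad L^*=\{v:(1+\mu t)q(v)+U_v>b\}.$$
Let $\mathcal B=\{|Y|<j\}\cup\{|L^*|>m\}$. The drafter proposes $L_m$ on $\mathcal B$ and $L^*$ otherwise.

Both $|Y|$ and $|L^*|$ are sums of independent indicators, with $\mathbb E|Y|=2j$ and $\mathbb E|L^*|\le2j+\mu=m-2j$. We may take $\mathcal B^+=\{|Y|\le j+1\}\cup\{|L^*|\ge m-1\}$. The Chernoff and Bernstein inequalities give
$$\Pr[\mathcal B^+]\le e^{-(j-1)^2/(4j)}+e^{-(2j-1)^2/(2m)}\le 2/m.$$

Write $\epsilon=\mathrm{KL}(p\Vert q)$. We may assume $\epsilon<K$, since otherwise the required bound is trivial. Every rejection falls into one of three cases.

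(a) *The event $\mathcal B$ occurs and $F(p)\notin L_m$.* By Lemma 6.1 and (2), this has probability at most $16\epsilon/(mK)$.

(b) *Some $v\notin L^*$ has $p(v)+U_v>b$.* By a union bound and Lemma A.2, this has probability at most
$$\frac1t\sum_v\big(p(v)-(1+\mu t)q(v)\big)_+\le\frac{\epsilon}{t\psi(\mu t)}\le\frac m\mu\cdot\frac\epsilon K.$$

(c) *We have $|Y|\ge j$, and $p(v)+U_v\le b$ for every $v$.* Then at least $j$ of the independent events $\{p(v)+U_v\le b<q(v)+U_v\}$ occur. Their probabilities sum to at most $\nu=\mathrm{TV}(p,q)/t$. Pinsker's inequality and $K\le2mt^2$ give $\nu^2\le\epsilon/(2t^2)\le m\epsilon/K$. This case therefore has probability at most
$$\frac{\nu^j}{j!}\le\Big(\frac{e\sqrt m}j\Big)^j\Big(\frac\epsilon K\Big)^{j/2}\le\frac\epsilon{mK}.$$

The total is at most $(m/\mu+17/m)\,\epsilon/K$, as required. ∎

### 6.3 General Upper Bound

**Lemma 6.3 (Ceiling for free schemes).** *For all $m\ge1$ and $t\in(0,1]$, $C_{\rm free}(m,t)\le t\psi(mt)+2t^2$.*

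*Proof.* Write $\psi=\psi(mt)$, $k_0=(e^\psi-1)/t$ and $k=\lceil k_0\rceil$. Lemma A.2 gives $k\ge2m$. Let $q$ be uniform on $k$ tokens. Some token $x$ is listed with probability at most $m/k$. For $p=(1-t)q+t\delta_x$ we have $\mathcal A(p)=\{x\}$, so the rejection probability is at least $1-m/k\ge1/2$.

Let $\phi(r)=r\log r-r+1$. Then $\phi(1-t)\le t^2$, and Lemma A.2 gives
$$\phi(1+(k-1)t)\le\phi(e^\psi)=t\psi\cdot(k_0-m).$$
Hence
$$\mathrm{KL}(p\Vert q)=\frac1k\phi(1+(k-1)t)+\frac{k-1}k\phi(1-t)\le t\psi\cdot\Big(1-\frac mk\Big)+t^2.$$
Dividing by $1-m/k$ completes the proof. ∎

**Theorem 6.4 (Invariance is asymptotically free).** *For every $m\ge2$ and $t\in(0,1]$,*
$$t\operatorname{arsinh}\frac{(m-1)t}2\ \le\ C_{\rm seed}(m,t)\ \le\ C_{\rm free}(m,t)\ \le\ t\psi(mt)+2t^2,$$
*and the outer bounds differ by a factor of at most $24$. As $m\to\infty$, uniformly in $t$,*
$$C_{\rm seed}(m,t)\sim C_{\rm free}(m,t)\sim t\,\psi(mt).$$

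*Proof.* The lower bound is Lemma 6.1 with $\mathcal B$ equal to the whole seed space. The upper bound is Lemma 6.3. Concavity gives $\psi(mt)\ge t\psi(m)\ge t\log(1+m)$, so the upper bound is at most
$$\Big(1+\frac2{\log(1+m)}\Big)\,t\psi(mt)\le3t\psi(mt).$$
Combining this with (2) gives the factor $24$. Combining it with Lemma 6.2 gives the asymptotics. ∎

The common value $t\psi(mt)$ behaves like $2mt^2$ when $mt$ is small and like $t\log(mt)$ when $mt$ is large. Branches thus give a linear gain up to $m\approx1/t$, which is the range in which every seedless invariant certificate is zero.

The lower bound is also useful for small trees. With two branches it is $t^2/2-O(t^4)$, which matches the single-token certificate $g(t)$ to leading order. With three branches it exceeds $g(t)$ for every $t$, since $t\operatorname{arsinh}t\ge0.88\,t^2>t^2\log2\ge g(t)$.

**Table 1.** Invariant certificates from Theorems 4.2 and 6.4, to three decimals. For comparison, $g(0.1)\approx0.005$ and $g(0.3)\approx0.046$.

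| $t$ | Scheme | $m=1$ | $m=2$ | $m=4$ | $m=8$ | $m=16$ |
|---|---|---|---|---|---|---|
| 0.1 | Seedless (exact) | 0 | 0 | 0 | 0 | 0.010 |
| 0.1 | Seeded (lower bound) | 0 | 0.005 | 0.015 | 0.034 | 0.069 |
| 0.3 | Seedless (exact) | 0 | 0 | 0.006 | 0.106 | 0.266 |
| 0.3 | Seeded (lower bound) | 0 | 0.045 | 0.131 | 0.275 | 0.465 |

When $p(x_0)<t$, the additive criterion accepts every token, and $F(p)$ may then be very improbable. The schemes of Corollary 5.5 always stay inside the support of $p$.

### 6.4 Guarantees Along a Trajectory

**Corollary 6.5 (Target calls).** *Run an invariant scheme with certificate $\kappa>0$, using an independent seed at each position and drafting the full tree of lists to depth $k$. Let $p_i,q_i$ be the two distributions at the $i$-th generated prefix. The output does not depend on the drafter, and the expected number of target calls needed for $n$ tokens is at most*
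$$\Big\lceil\frac nk\Big\rceil+\frac1\kappa\sum_{i=1}^n\mathbb E\,\mathrm{KL}(p_i\Vert q_i).$$

*Proof.* By induction, each output token is determined by the target and the seeds. Each call either ends in a rejection at a new position, advances at least $k$ positions, or completes the output. At most $\lceil n/k\rceil$ calls are of the last two kinds. The seed at position $i$ is independent of the prefix, so the conditional probability of rejection there is at most $\mathrm{KL}(p_i\Vert q_i)/\kappa$. ∎

The sum is an ordinary distillation loss on text that can be generated before any drafter is chosen. No pointwise bound on the divergence is required.

## 7 Conclusion

A relaxed verifier need not follow the draft to obtain a margin-free certificate. Without a seed, additive relaxation requires more than $1/t$ branches. With a seed, two branches recover the margin-free certificate of any criterion up to a constant, as a bound on the rejection probability. For additive relaxation, the remaining loss vanishes as the number of branches grows.

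Several questions remain. We have not optimized the constants in Theorem 5.4, which are too large for typical training losses, and we have not tested the schemes on language models. For small $t$, the leading constant of $C_{\rm seed}(2,t)$ is unknown. It would also be interesting to know whether, for general threshold criteria, $m+1$ invariant branches can match $m$ free branches up to a constant.

## References

- T. Cai, Y. Li, Z. Geng, H. Peng, J. D. Lee, D. Chen, T. Dao. Medusa: Simple LLM inference acceleration framework with multiple decoding heads. ICML, 2024.
- Z. Chase, S. Moran, A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. ISIT, 2025.
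- P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.
- A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences 71, 2005.
- B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. Fundamenta Mathematicae 14, 1929.
- S. Kobus, D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Transactions on Information Theory 67, 2021.
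- A. F. T. Martins, R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. arXiv:1602.02068, 2016.
- J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632, 2025.
- A. Sharma. When is a draft accepted? A theory of acceptance in speculative decoding. arXiv:2606.30265, 2026.
- J. A. Soloff, R. F. Barber, R. Willett. Building a stable classifier with the inflated argmax. arXiv:2405.14064, 2024.
- J. Yi, D. Y. Fu, Y.-X. Wang. Gumbo: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440, 2026.

## A Appendix

### A.1 A Bound for $G$

**Lemma A.1.** *For $a,b\ge0$, $G(a,b)\le(\sqrt a-\sqrt b)^2$, where $G(0,0)=0$.*

*Proof.* By homogeneity, symmetry and continuity, it suffices to take $a=(1+s)/2$ and $b=(1-s)/2$ with $s\in[0,1)$. The claim becomes $g(s)\le1-\sqrt{1-s^2}$. Both sides and their first derivatives vanish at zero. Their second derivatives satisfy $(1-s^2)^{-1}\le(1-s^2)^{-3/2}$. ∎

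### A.2 Properties of $\psi$

**Lemma A.2.** *The function $\psi$ is increasing and concave, with $\psi(0^+)=0$. For $x>0$,*
$$\log(1+x)\le\psi(x)\le2\log(1+x)\le2x,\qquad e^{\psi(x)}-1\ge2x.$$
*Moreover, $\phi(r)=r\log r-r+1$ satisfies $\phi(r)\ge\psi(x)(r-1-x)_+$ for $r\ge0$, with equality at $r=e^{\psi(x)}$. Consequently,*
$$\psi(x)\sum_v\big(p(v)-(1+x)q(v)\big)_+\le\mathrm{KL}(p\Vert q).$$

*Proof.* The function $\psi$ is the inverse of
$$y\mapsto\frac{e^y-1}y-1=\sum_{n\ge1}\frac{y^n}{(n+1)!},$$
which is increasing and convex on $[0,\infty)$ and vanishes at zero. The logarithmic bounds follow from $e^{y/2}\le(e^y-1)/y\le e^y$. Comparing coefficients, $1/n!\ge2/(n+1)!$ gives $e^{\psi(x)}-1\ge2x$.

The tangent to the convex function $\phi$ at $e^y$ is $r\mapsto yr-(e^y-1)$. For $y=\psi(x)$ it equals $\psi(x)(r-1-x)$. Since also $\phi\ge0$, the bound on $\phi$ follows. For the last claim we may assume the divergence is finite. Put $r=p(v)/q(v)$, multiply by $q(v)$, and sum over the support of $q$. ∎
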